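# INVARIANT DONSKER CLASSES, THE EXPONENT 4/3 AND THE CHOICE OF NORM

Claude

*Autonomous unpublished manuscript*

A class of functions on $[0,1]$ is called invariant if it is closed under nondecreasing changes of variable, as the $p$-variation balls are. A continuous function belongs to some invariant Donsker class if it is in the Besov space $B^{1/2}_{p,4/3}$ for some $p>2$, and only if it is in $B^{1/2}_{1,4/3}$. Exact criteria follow for dyadic lacunary series and for $\Phi$-variation spaces with convex $\Phi$. The supremum of the norms given by all invariant classes of Gaussian width at most 1 is of exact order $(\log n)^{1/4}$ at the uniform empirical process. No norm in which that process is bounded in probability dominates the norms of all invariant Donsker classes. When samples from all laws are generated from two uniform samples by quantile transformations, the largest remainder in the linearization of $\int F\,dG$ is of exact order $n^{-1}(\log n)^{3/4}$.

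*AMS subject classifications.* Primary 60F17, 62G30; secondary 60G15, 26A45.

*Key words and phrases.* Change of variable, Besov space, chaining, Wilcoxon statistic.

## 1. Introduction

To apply Fréchet differentiation to a statistical functional, one wants a norm as large as possible in which the empirical process is still bounded. Dudley (1992) showed that on the line the supremum norm can be replaced by $p$-variation norms, $p>2$. Dually, the $q$-variation balls, $q<2$, are Donsker classes. These results hold uniformly over all laws because the balls are preserved by nondecreasing changes of variable, so that the quantile transformation reduces every law to the uniform one.

This paper asks how far that reduction can be taken. Which functions can belong to a Donsker class with the same invariance? Is there a largest norm of this kind?

Let $\mathscr H$ be the set of nondecreasing maps of $[0,1]$ into itself. A class $\mathscr F$ of bounded Borel functions on $[0,1]$ is *invariant* if $f\circ h\in\mathscr F$ whenever $f\in\mathscr F$ and $h\in\mathscr H$. The smallest invariant class containing $f$ is its *orbit* $O(f):=\{f\circ h:h\in\mathscr H\}$. "Donsker" will mean Donsker for Lebesgue measure $\lambda$. An invariant Donsker class is then a dominated uniform Donsker class in the sense of Dudley (1992), and $f$ belongs to such a class exactly when $O(f)$ is Donsker.

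Let $P_n$ be the empirical measure of independent uniform variables $U_1,\dots,U_n$. Put $\nu_n:=n^{1/2}(P_n-\lambda)$ and $\alpha_n(x):=\nu_n([0,x])$. For a signed measure $\nu$, write $\nu(f):=\int f\,d\nu$ and $\|\nu\|_{\mathscr F}:=\sup_{f\in\mathscr F}|\nu(f)|$. Let $W$ be the isonormal process (white noise) on $L^2(\mathbb R)$. The *width* of a class is
$$w(\mathscr F):=\sup\Big\{E\max_{f\in\mathscr G}|W(f)|:\ \mathscr G\subset\mathscr F\text{ finite}\Big\}.$$
It is finite for every uniformly bounded Donsker class. Put $w(f):=w(O(f))$. Then $w$ is subadditive and $w(f\circ h)\le w(f)$. For $1\le p\le\infty$ let
$$\omega_p(f,\delta):=\sup_{0<t\le\delta}\|f(\cdot+t)-f\|_{L^p[0,1-t]},\qquad [f]_p:=\Big(\sum_{j\ge0}\big(2^{j/2}\omega_p(f,2^{-j})\big)^{4/3}\Big)^{3/4}.$$
Thus $[f]_p$ is the seminorm of $B^{1/2}_{p,4/3}$.

It will be shown (Theorems 2.1 and 3.1) that for continuous $f$ and $p>2$,
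$$c\,(\|f\|_\infty+[f]_1)\le w(f)\le C_p\,(\|f\|_\infty+[f]_p).$$
For example, let $\Phi(u)=u^2\log^\gamma(1/u)$ near 0. Every function of bounded $\Phi$-variation lies in an invariant Donsker class if and only if $\gamma>3/2$. For $\gamma\le2$, however, the unit ball of $\Phi$-variation is not Donsker.

A gap of this kind rules out a best norm. The natural candidate is
$$\|\nu\|_*:=\sup\{|\nu(f)|:w(f)\le1\},$$
which is the supremum of $\|\nu\|_{\mathscr F}$ over all invariant $\mathscr F$ of width at most 1. Theorem 4.1 shows that $\|\nu_n\|_*$ is of exact order $(\log n)^{1/4}$. The two bounds for $w(f)$ match when the $L^1$ and $L^p$ moduli of $f$ are comparable. A criterion covering every individual $f$ is not obtained here.

Earlier refinements concern norms built from the sizes of increments. Taylor (1972) found the exact variation gauge of Brownian motion, and Pisier and Xu (1987) treated interpolation between variation spaces. Qian (1998) proved that the 2-variation of $\alpha_n$ has order $\log\log n$, and Huang and Dudley (2001) found the rate of Gaussian approximation in $p$-variation. Frosini and Landi (2009) studied general invariant norms in a deterministic setting. Some of the Donsker norms found here are not dominated even by the 2-variation norm (Section 3).

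The exponent $3/4$ is that of Shor (1986) and Leighton and Shor (1989) for planar matching and discrepancy over lower layers. Talagrand (1994) explained it by a square-summability property of approximations to ellipsoids. Section 2 follows his plan, after proving that property for monotone functions in $L^r$, $2\le r<\infty$. In Section 3, the idea of perturbing a curve scale by scale, while controlling its slope, also comes from the matching problem. The main new step is to make that construction work for an arbitrary function $f$.

The notation $A\lesssim B$ means $A\le CB$, where $C$ depends at most on the exponents $p,r$ and on fixed auxiliary functions. The class $\mathscr H$ is image admissible Suslin, by the argument in Dudley (1992), proof of Theorem 2.1. So orbits are too, and the suprema over $\mathscr H$ below are universally measurable. Let $v(f,2)$ denote the 2-variation of $f$.

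**PROPOSITION 1.1.** (a) *For every bounded Borel $f$, $\|f\|_\infty+v(f,2)^{1/2}\lesssim w(f)$.*

(b) *If $\mathscr F$ is invariant and image admissible Suslin, then $E\|\nu_n\|_{\mathscr F}\le(2\pi)^{1/2}w(\mathscr F)$ for all $n$.*

PROOF. (a) Constant maps $h$ give the bound for $\|f\|_\infty$. Let $y_0<\dots<y_m$ and $d_i:=f(y_i)-f(y_{i-1})$, not all 0. Divide $[0,1]$ into consecutive intervals $I_i$ with lengths proportional to $d_i^2$. Let $h$ take on $I_i$ either of the values $y_{i-1},y_i$. Each choice gives a member of $\mathscr H$, and the expected maximum of $W(f\circ h)$ over these choices is
$$\sum_iE\big(d_iW(1_{I_i})\big)_+=(2\pi)^{-1/2}\Big(\sum_id_i^2\Big)^{1/2}.$$

(b) By symmetrization and Jensen's inequality,
$$E\|\nu_n\|_{\mathscr F}\le(2\pi)^{1/2}E\sup_{f\in\mathscr F}\Big|n^{-1/2}\sum_iZ_if(U_{(i)})\Big|,$$
where the $Z_i$ are independent standard normal variables and the $U_{(i)}$ are the order statistics. Given the sample, the last process has the law of $f\mapsto W(f\circ h)$, where $h(x):=U_{(\lceil nx\rceil)}$. □

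Section 2 proves the sufficient condition. Section 3 proves the converse and gives the exact criteria. Section 4 treats the choice of norm, and Section 5 the Wilcoxon remainder.

## 2. Functions with Donsker orbits

For an interval $I$, let $\Lambda_I$ be the tent function that is 0 outside $I$, equals 1 at its midpoint and is linear on each half. Let $\mathscr D_j$ be the set of dyadic subintervals of $[0,1]$ of length $2^{-j}$. A continuous $f$ is the sum of an affine function and its uniformly convergent Schauder series $\sum_{j\ge0}f_j$, where $f_j=\sum_{I\in\mathscr D_j}c_I\Lambda_I$. Put
$$b_j:=2^{j/2}\Big(2^{-j}\sum_{I\in\mathscr D_j}|c_I|^p\Big)^{1/p},\qquad \|b\|_{4/3}:=\Big(\sum_jb_j^{4/3}\Big)^{3/4}.$$

**THEOREM 2.1.** *Let $2<p<\infty$ and let $f$ be continuous on $[0,1]$. Then*
$$w(f)\lesssim\|f\|_\infty+\|b\|_{4/3}\lesssim\|f\|_\infty+[f]_p.$$
*If $\|b\|_{4/3}<\infty$, and in particular if $[f]_p$ or $[f]_\infty$ is finite, then $O(f)$ is Donsker.*

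The second inequality is known. It is the case $s=1/2$, $q=4/3$ of the characterization of $B^s_{p,q}$, $1/p<s<1$, by Schauder coefficients [Ciesielski, Kerkyacharian and Roynette (1993)].

The first rests on two lemmas. Birman and Solomjak (1967) showed that $\exp(C2^n)$ functions suffice to approximate every member of $\mathscr H$ within $2^{-n}$ in $L^r$. The point of the first lemma is that a single monotone function cannot be this hard to approximate for many values of $n$. The proof uses their adaptive partitions, and codes trees as in Cohen, Dahmen, Daubechies and DeVore (2001).

**LEMMA 2.2.** *For $2\le r<\infty$ there are sets $T_n\subset L^r[0,1]$, $n\ge0$, with $\log\operatorname{card}T_n\lesssim2^n$, such that for all $h\in\mathscr H$,*
$$\sum_{n\ge0}\big(2^n\operatorname{dist}_{L^r}(h,T_n)\big)^2\lesssim1.$$

PROOF. Fix $h$ and let $\theta:=r/(r+1)$. For a dyadic interval $I$, let $\mu_I$ be the increment of $h$ between its endpoints and let $v_I:=\mu_I^\theta|I|^{1-\theta}$. Write the increments over its left and right halves $I',I''$ as $\mu_I(1\pm\sigma_I)/2$, with $|\sigma_I|\le1$. Then
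$$v_{I'}+v_{I''}=v_I\,\frac{(1+\sigma_I)^\theta+(1-\sigma_I)^\theta}{2}\le v_I\Big(1-\frac{\theta(1-\theta)}2\sigma_I^2\Big).$$
Summing over generations gives
$$\sum_I\sigma_I^2v_I\lesssim1.\tag{2.1}$$
Also $h=\text{affine}+\frac12\sum_I\sigma_I\mu_I\Lambda_I$ almost everywhere, since the dyadic linear interpolants converge at the continuity points of $h$.

If $I\in\mathscr D_j$ and $v_I>t$, then $\mu_I>t(t2^j)^{1/r}$. There are at most $\min(2^j,t^{-1}(t2^j)^{-1/r})$ such intervals. Summing over $j$ gives $\operatorname{card}\{I:v_I>t\}\lesssim1/t$. So for a large constant $A$, each family
$$\mathscr A_m:=\{I:A2^{-m-1}<v_I\le A2^{-m}\},\qquad m\ge0,$$
has fewer than $2^{m+1}$ members. Passing to a half of $I$ multiplies $v_I$ by at most $2^{-1/(r+1)}$. Hence a nested chain contains at most $r+2$ members of $\mathscr A_m$. Since $\mu_I^r|I|=v_I^{r+1}$, it follows that $\|\sum_{I\in\mathscr A_m}\mu_I\Lambda_I\|_r\lesssim2^{-m}$. The series for $h$ can therefore be regrouped freely.

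Order $\mathscr A_m$ by decreasing $|\sigma_I|$. For $0\le i\le m$, let group $(m,i)$ consist of the members with ranks in $[2^i,2^{i+1})$. Let $x_{m,i}$ be the corresponding part of the series, and let $\sigma_{m,i}$ be the largest $|\sigma_I|$ in the group (0 if it is empty). Put $t:=m-i$ and $e_{m,i}:=2^{-t}\sigma_{m,i}^2$. By the ordering, (2.1) and the bounded overlap,
$$\sum_{m,i}e_{m,i}\lesssim1,\qquad\|x_{m,i}\|_r\lesssim\sigma_{m,i}2^{-m-t/r}.$$
The members of the group and their dyadic ancestors lie in the families $\mathscr A_{m'}$, $m'\le m$. Each such family contains at most $\min(2^{m'+1},(r+2)2^i)$ of them, so their total number is $\lesssim(1+t)2^i$.

Assign the group to level $n:=i+\lceil t/r\rceil$. Then $2^n\|x_{m,i}\|_r\lesssim2^{-t/2}e_{m,i}^{1/2}$. Let $x_n$ be the sum of the $x_{m,i}$ at level $n$, with the affine term included in $x_0$. Each level has at most one group for each $t$. The Cauchy–Schwarz inequality gives
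$$h=\sum_nx_n,\qquad\sum_n(2^n\|x_n\|_r)^2\lesssim1.\tag{2.2}$$
The intervals used in $x_n$ lie in a rooted dyadic tree of size $\lesssim\sum_t(1+t)2^{n-t/r}\lesssim2^n$. There are at most $4^N$ such trees of size at most $N$. Thus $x_n$ lies in one of $\exp(C2^n)$ linear spaces of dimension at most $C2^n$, and this list of spaces does not depend on $h$.

Now fix $n$ and $m\le n$. In each space of the $m$th list, and for each dyadic radius $R$ between $4^{-n}$ and a large constant, choose a $4^{m-n}R/2$-net of the ball of radius $R$. By comparison of volumes, the logarithm of the total number of points can be kept $\lesssim2^m(n-m+1)+\log(n+2)$. One of these points is within $4^{m-n}\|x_m\|_r+4^{-n}$ of $x_m$.

Let $T_n$ consist of all sums of one such point for each $m\le n$. Then $\log\operatorname{card}T_n\lesssim2^n$, and
$$2^n\operatorname{dist}_{L^r}(h,T_n)\le(n+1)2^{-n}+\sum_{m\ge0}2^{-|m-n|}\,2^m\|x_m\|_r.$$
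By (2.2), the right side has bounded $\ell^2$ norm. □

For $h\in\mathscr H$ let $h^-(y):=\lambda\{h\le y\}$, which is again in $\mathscr H$. Given $p$, put $q:=p/(p-2)$, $r:=2q$ and
$$d(h,g):=\|h-g\|_r+\|h^--g^-\|_r.$$

**LEMMA 2.3.** *There is a $\kappa=\kappa(p)>0$ such that for $h,g\in\mathscr H$ with $d:=d(h,g)>0$,*
$$\|f_j\circ h-f_j\circ g\|_2\lesssim b_j\,d^{1/2}\,2^{-\kappa|j+\log_2d|}.$$

PROOF. Let $u:=\sum_{I\in\mathscr D_j}c_I^21_I$, so that $\|u\|_{p/2}=2^{-j}b_j^2$. Let $S(y,y')$ be the set of points between $y$ and $y'$ that are within $2^{-j}$ of one of them. Then
$$|f_j(y)-f_j(y')|^2\le8\cdot2^j\min(1,2^j|y-y'|)\int_{S(y,y')}u.$$
If $y,y'$ are in the same $I\in\mathscr D_j$, this follows from $|f_j'|=2^{j+1}|c_I|$. Otherwise, apply that case to each point and the endpoint of its interval lying toward the other point, where $f_j=0$.

Consequently $\|f_j\circ h-f_j\circ g\|_2^2\le8\cdot2^j\int uM\le8b_j^2\|M\|_q$, where
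$$M(y):=\int_0^1\min\big(1,2^j|h(x)-g(x)|\big)\,1\{y\in S(h(x),g(x))\}\,dx.$$
We have $M\le|h^--g^-|$ almost everywhere, so $\|M\|_r\le d$. Integrating first in $y$ gives
$$\|M\|_1\le\min(2^jd^2,2^{1-j})\le2d\,2^{-|j+\log_2d|}.$$
Since $1<q<r$, Hölder's inequality bounds $\|M\|_q$ by a weighted geometric mean of these two quantities. □

PROOF OF THEOREM 2.1. For each pair $t,t'\in T_n$, choose $g\in\mathscr H$ minimizing $\|g-t\|_r+\|g^--t'\|_r$ to within $4^{-n}$. These functions form a set $\mathscr H_n$ with $\log\operatorname{card}\mathscr H_n\lesssim2^n$. By Lemma 2.2, applied to $h$ and $h^-$, each $h\in\mathscr H$ has approximants $h_n\in\mathscr H_n$ such that $s_n:=2^nd(h,h_n)$ satisfies $\sum_ns_n^2\lesssim1$.

The generic chaining bound [Talagrand (2014), Chapter 2] says that for subsets $\mathscr G_n$ of a set $\mathscr G\subset L^2$ with $\log\operatorname{card}\mathscr G_n\lesssim2^n$,
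$$w(\mathscr G)\lesssim\sup_{g\in\mathscr G}\|g\|_2+\sup_{g\in\mathscr G}\sum_n2^{n/2}\operatorname{dist}_{L^2}(g,\mathscr G_n).$$
So it suffices to bound $\sum_n2^{n/2}\|f\circ h-f\circ h_n\|_2$. The affine part of $f$ contributes $\lesssim\|f\|_\infty$. By Lemma 2.3, the rest is at most a constant times
$$\sum_jb_j\sum_{n:\,s_n>0}s_n^{1/2}\,2^{-\kappa|j-n+\log_2s_n|}.\tag{2.3}$$

For $i\in\mathbb Z$, let $\tau_i$ be the sum of $s_n^{1/2}$ over those $n$ with $\lfloor n-\log_2s_n\rfloor=i$. For such $n$, $2^{n-i-1}<s_n\le2^{n-i}$. Hence $\tau_i$ is at most a constant times its largest term, and $\sum_i\tau_i^4\lesssim\sum_ns_n^2\lesssim1$. By the inequalities of Hölder and Young, (2.3) is
$$\lesssim\sum_{i,j}b_j\tau_i2^{-\kappa|j-i|}\lesssim\|b\|_{4/3}.$$
This proves the bound for $w(f)$.

Suppose $\|b\|_{4/3}<\infty$, and let $f^{(J)}$ be a partial sum of the Schauder series, including the affine term. By the bound just proved and Proposition 1.1(b),
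$$\sup_nE\sup_h\big|\nu_n\big((f-f^{(J)})\circ h\big)\big|\to0\qquad\text{as }J\to\infty.$$
The function $f^{(J)}$ is Lipschitz. Its orbit has uniformly bounded variation and so is Donsker. Thus $h\mapsto\nu_n(f^{(J)}\circ h)$ is asymptotically equicontinuous on the totally bounded space $(\mathscr H,\|\cdot\|_2)$. The same then holds for $h\mapsto\nu_n(f\circ h)$, and $O(f)$ is Donsker [van der Vaart and Wellner (1996), Section 1.5]. □

## 3. A converse inequality

The exponent $4/3$ is forced for every function, with no assumption of regularity.

**THEOREM 3.1.** *For every bounded Borel $f$ on $[0,1]$, $\|f\|_\infty+[f]_1\lesssim w(f)$. In particular, if $f$ belongs to an invariant Donsker class, then $[f]_1<\infty$.*

A change of variable will be chosen by a sequence of binary decisions, each correlated with the white noise. The following sequential form of Naimark's dilation allows the gains from these decisions to be added.

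**LEMMA 3.2.** *Let $\xi=(\xi_1,\dots,\xi_N)$ be independent symmetric signs. Let $\eta_i\in L^2(\mathbb R)$ depend only on $\xi_1,\dots,\xi_{i-1}$. Suppose that $\|\sum_ic_i\eta_i\|_2^2\le\sum_ic_i^2$ for every value of $\xi$ and all real $c_i$. Then for any map $t:\{-1,1\}^N\to L^2(\mathbb R)$,*
$$E\max_sW(t(s))\ge(2/\pi)^{1/2}\,E\sum_i\xi_i\langle\eta_i,t(\xi)\rangle.$$

PROOF. The matrix $(\delta_{ij}-\langle\eta_i,\eta_j\rangle)$ is nonnegative definite. By Cholesky's construction it is the Gram matrix of vectors $\zeta_i\in\mathbb R^N$, with $\zeta_i$ depending only on $\xi_1,\dots,\xi_{i-1}$. For each sign sequence $s$, the vectors $e_i(s):=\eta_i(s)\oplus\zeta_i(s)$ are orthonormal.

Extend $W$ to an isonormal process on $L^2(\mathbb R)\oplus\mathbb R^N$, and realize the signs recursively by $\xi_i:=\operatorname{sign}W(e_i)$. The event $\{\xi=s\}$ is the event that $\operatorname{sign}W(e_i(s))=s_i$ for all $i$. It has probability $2^{-N}$. The conditional mean of $W(t(s))$ given this event is $(2/\pi)^{1/2}\sum_is_i\langle\eta_i(s),t(s)\rangle$. Now use $\max_sW(t(s))\ge W(t(\xi))$. □

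Extend $f$ by 0 outside $[0,1]$. Fix real, even Schwartz functions $\chi$ and $\varphi$ as follows. The Fourier transform $\hat\chi(t)$ is 1 for $|t|\le1/2$ and 0 for $|t|\ge1$. The transform $\hat\varphi(t)$ is 1 for $1/2\le|t|\le2$ and is supported in $1/4\le|t|\le4$. Let $\psi(x):=2\chi(2x)-\chi(x)$, and let $\Gamma$ be the Schwartz function with $\Gamma'=\varphi$.

For these four functions a subscript denotes dilation, as in $\varphi_j(x):=2^j\varphi(2^jx)$. Put $\Delta_jf:=\psi_j*f$. Then
$$\chi_J*f=\chi*f+\sum_{0\le j<J}\Delta_jf,\qquad\varphi_j*\Delta_jf=\Delta_jf.$$
For $\ell>0$ let
$$|g|_\ell:=\sum_{i\in\mathbb Z}\|g\|_{L^2[i\ell,(i+1)\ell]}.$$
A translation increases this norm by a factor of at most 2, so $|u*g|_\ell\le2\|u\|_1|g|_\ell$.

**PROPOSITION 3.3.** *There is a constant $\varepsilon>0$ with the following property. Let $m_0,\dots,m_{J-1}$ be powers of 2 with $m_{j+1}\le2m_j$ and $\sum_jm_j^{-2}\le\varepsilon^2$. Put $\ell_j:=m_j2^{-j}$. Then for every bounded Borel $f$ on $[0,1]$,*
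$$\sum_{j<J}|\Delta_jf|_{\ell_j}\lesssim w(f).$$

PROOF. Take $\varepsilon\le1/4$. Until it is fixed in Step 3, no implied constant depends on it.

*Step 1: A stationary random homeomorphism.* We use midpoint displacements, in the manner of Dubins and Freedman (1967), on a randomly shifted grid. Each $\ell_{j+1}$ divides $\ell_j$. Let $\Theta$ be uniform on $[0,\ell_0)$, and let $\mathscr I_j$ be the partition of $\mathbb R$ by the points $\Theta+\ell_j\mathbb Z$. Attach independent symmetric signs $\xi_{j,I}$ to the pairs $(j,I)$ with $I\in\mathscr I_j$.

Start with $k_{-1}(y):=y$. Call $I\in\mathscr I_j$ *active* if $|k_{j-1}'-1|\le\varepsilon$ on $I$, and set
$$k_j:=k_{j-1}+\varepsilon2^{-j}\sum_{I\in\mathscr I_j\text{ active}}\xi_{j,I}\Lambda_I,\qquad k:=k_{J-1}.$$
Step $j$ changes slopes by at most $2\varepsilon/m_j\le2\varepsilon^2$. Therefore
$$|k_j'-1|\le2\varepsilon,\qquad|k-k_{j-1}|\le2\varepsilon2^{-j}.\tag{3.1}$$
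In particular each $k_j$ is an increasing homeomorphism of $\mathbb R$. For fixed $y$, both $k_j(y)$ and $k_j'(y)$ are martingales in $j$. The partitions, their signs and the displacements $k_j(y)-y$ are jointly stationary under translation of $y$.

Let $I\in\mathscr I_j$ contain 0. Let $i<j$ be the last index with $\ell_i>\ell_j$, or $i=-1$ if there is none. Then $k_i'$ is constant on $I$, and $k_{j-1}'$ takes on $I$ only the values $k_{j-1}'(0)$ and $2k_i'(0)-k_{j-1}'(0)$. So $I$ is active if all earlier slopes at 0 are within $\varepsilon/3$ of 1. Doob's inequality gives
$$\Pr\{I\text{ is not active}\}\le9\varepsilon^{-2}\sum_i(2\varepsilon/m_i)^2\le36\varepsilon^2.\tag{3.2}$$

*Step 2: Correlating the signs with $W$.* Let $\gamma_j$ be nonrandom functions of compact support, with $L^2$ norm at most 1 on each $[i\ell_j,(i+1)\ell_j]$. For active $I\in\mathscr I_j$ put
$$\eta_{j,I}(x):=\int_I\gamma_j(y')\,\Gamma_j\big(x-k_{j-1}(y')\big)\,dy',$$
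and put $\eta_{j,I}:=0$ otherwise. Given $\Theta$, this depends only on signs of levels below $j$.

For fixed $j$, the function $\sum_Ic_I\eta_{j,I}$ is the convolution of $\Gamma_j$ with the image under $k_{j-1}$ of the measure with density $\sum_{I\text{ active}}c_I\gamma_j1_I$. By (3.1), its squared $L^2$ norm is $\lesssim\sum_Ic_I^2$. Its Fourier transform is supported in $2^{j-2}\le|t|\le2^{j+2}$, and these sets have bounded overlap. So the $\eta_{j,I}$, ordered by level and divided by a constant, satisfy the hypothesis of Lemma 3.2.

Apply that lemma conditionally on $\Theta$, with $t:=f\circ k^{-1}$. Only finitely many signs are involved. By (3.1), $t$ vanishes outside $[-1,2]$. On that interval,
$$t=f\circ h-f(0)1_{[-1,k(0))}-f(1)1_{(k(1),2]},$$
where $h$ is $k^{-1}$ truncated to $[0,1]$. Rescaling and Proposition 1.1(a) give $E\max W(t)\lesssim w(f)$. After the substitution $x=k(y)$ in $\langle\eta_{j,I},t\rangle$ and an average over $\Theta$, we obtain
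$$\sum_j\iint\gamma_j(y')f(y)K_j(y-y')\,dy\,dy'\lesssim w(f).\tag{3.3}$$
Here the kernel depends only on $y-y'$ by stationarity. Explicitly,
$$K_j(z):=E\big[1_A\,\xi_{j,I}\,\Gamma_j\big(k(z)-k_{j-1}(0)\big)\,k'(z)\big],$$
where $I\in\mathscr I_j$ contains 0 and $A$ is the event that it is active.

*Step 3: The kernel.* Put
$$a:=k_{j-1}(z)-k_{j-1}(0),\qquad D:=k(z)-k_{j-1}(z),\qquad\rho(z):=2^j(1+2^j|z|)^{-2}.$$
By (3.1), $|a-z|\le2\varepsilon|z|$, $|D|\le2\varepsilon2^{-j}$ and $|k'(z)-1|\le2\varepsilon$. Since $\Gamma_j'=2^j\varphi_j$, Taylor's formula and the rapid decrease of $\varphi$ and $\varphi'$ give
$$\Gamma_j(a+D)k'(z)=\Gamma_j(a)k'(z)+2^j\varphi_j(a)D+O(\varepsilon^2\rho(z)).$$

Condition on $\Theta$ and the signs of levels below $j$. This fixes $I$, $A$ and $a$. On $A$, the martingale property shows that the conditional mean of $\xi_{j,I}D$ is $\varepsilon2^{-j}\Lambda_I(z)$. The conditional mean of $\xi_{j,I}k'(z)$ is $\varepsilon2^{-j}\Lambda_I'(z)$, which is at most $2\varepsilon^2$ in absolute value. Thus
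$$K_j(z)=\varepsilon E[1_A\Lambda_I(z)\varphi_j(a)]+O(\varepsilon^2\rho(z)).$$
Now $|\Lambda_I(z)-\Lambda_I(0)|\le2\varepsilon2^j|z|$, $|\varphi_j(a)-\varphi_j(z)|\lesssim\varepsilon\rho(z)$ and $E\Lambda_I(0)=1/2$. With (3.2), these give
$$K_j(z)=\tfrac12\varepsilon\varphi_j(z)+O(\varepsilon^2\rho(z)).$$
Put $L_j(z):=2\varepsilon^{-1}K_j(-z)$. Since $\|\rho\|_1=2$, we can now fix $\varepsilon$ so that $\|L_j-\varphi_j\|_1\le1/4$ in all cases.

*Step 4: Inversion.* Taking the supremum over the $\gamma_j$ in (3.3) yields $\sum_j|L_j*f|_{\ell_j}\lesssim w(f)$. Also
$$\Delta_jf=\psi_j*(L_j*f)+(\varphi_j-L_j)*\Delta_jf,$$
so that
$$|\Delta_jf|_{\ell_j}\le2\|\psi\|_1|L_j*f|_{\ell_j}+\tfrac12|\Delta_jf|_{\ell_j}.$$
The last term is finite because $\Delta_jf$ is a Schwartz function. Subtract it and sum over $j$. □

PROOF OF THEOREM 3.1. Let $\tau_0,\dots,\tau_{J-1}>0$ with $\sum_j\tau_j^4\le1$. Put $\sigma_j:=\max_{i\le j}2^{i-j}\tau_i^2$. Then $\sigma_{j+1}\ge\sigma_j/2$ and $\sum_j\sigma_j^2\le4/3$. Let $m_j$ be the least power of 2 that is at least $2/(\varepsilon\sigma_j)$. Proposition 3.3 applies, and $m_j^{-1/2}\gtrsim\tau_j$. Since $|g|_\ell\ge\ell^{-1/2}\|g\|_1$,
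$$\sum_{j<J}\tau_j2^{j/2}\|\Delta_jf\|_1\lesssim w(f).$$
By duality, the sequence $2^{j/2}\|\Delta_jf\|_1$ has $\ell^{4/3}$ norm $\lesssim w(f)$.

From $f=\chi*f+\sum_j\varphi_j*\Delta_jf$ in $L^1$ we get
$$\omega_1(f,2^{-i})\lesssim2^{-i}\|f\|_\infty+\sum_j\min(1,2^{j-i})\|\Delta_jf\|_1.$$
Multiply by $2^{i/2}$, and apply Young's inequality for sequences and Proposition 1.1(a). □

**COROLLARY 3.4.** *Let $f(x)=\sum_{j\ge0}c_j\cos(2\pi2^jx)$ with $\sum_j|c_j|<\infty$. Then $f$ belongs to an invariant Donsker class if and only if $\sum_j(2^{j/2}|c_j|)^{4/3}<\infty$.*

PROOF. We have $\omega_\infty(f,2^{-i})\lesssim\sum_j|c_j|\min(1,2^{j-i})$. So the condition implies $[f]_\infty<\infty$, and Theorem 2.1 applies. Conversely, a shift by $2^{-j-1}$ changes the sign of $\cos(2\pi2^jx)$. Hence
$$|c_j|=\Big|\int_0^1\big(f(x)-f(x+2^{-j-1})\big)\cos(2\pi2^jx)\,dx\Big|\le\omega_1(f,2^{-j})+2^{-j}\|f\|_\infty,$$
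and Theorem 3.1 applies. □

The $\Phi$-variation of $f$ is the supremum of $\sum_i\Phi(|f(x_i)-f(x_{i-1})|)$ over finite increasing sequences.

**COROLLARY 3.5.** *Let $\Phi$ be convex and strictly increasing on $[0,\infty)$, with $\Phi(0)=0$. Every function of finite $\Phi$-variation belongs to an invariant Donsker class if and only if*
$$\sum_j\big(2^{j/2}\Phi^{-1}(2^{-j})\big)^{4/3}<\infty.\tag{3.4}$$

PROOF. Let $\omega:=\Phi^{-1}$, which is concave. Suppose that (3.4) holds and that $f$ has $\Phi$-variation at most $M$, where $M\ge1$. We factor $f$ as in Dudley (1992), proof of Theorem 2.1. Let $Mh(x)$ be the $\Phi$-variation of $f$ on $[0,x]$. Then $f=g\circ h$, where $|g(u)-g(v)|\le M\omega(|u-v|)$ on the range of $h$. McShane's theorem extends $g$ to $[0,1]$ with the same bound. Now $[g]_\infty<\infty$ and $O(f)\subset O(g)$, so $O(f)$ is Donsker.

For the converse, the linear interpolant of $\omega$ at the points $2^{-j}$ is concave, nondecreasing and at most $\omega$. On $[0,1]$ it therefore has the form $\sum_{j\ge0}c_j\min(1,2^j\delta)$, with $c_j\ge0$ and $\sum_jc_j=\omega(1)$. The function $(2\pi)^{-1}\sum_jc_j\cos(2\pi2^jx)$ has modulus of continuity at most $\omega$, and so has $\Phi$-variation at most 1. If its orbit is Donsker, then $(2^{j/2}c_j)\in\ell^{4/3}$ by Corollary 3.4. Since
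$$2^{i/2}\omega(2^{-i})=\sum_j2^{-|i-j|/2}\,2^{j/2}c_j,$$
(3.4) follows. □

These classes go beyond those supplied by Young's duality. Let
$$f(x):=\sum_{j\ge1}j^{-1}2^{-j/2}\cos(2\pi2^jx),\qquad G_J(x):=\sum_{j=1}^J2^{-j/2}\sin(2\pi2^jx).$$
Then $O(f)$ is Donsker. The $G_J$ are uniformly Hölder of order $1/2$, so their 2-variations are bounded. Yet $\int f\,dG_J=\pi\sum_{j\le J}1/j\to\infty$. Thus $\|\cdot\|_{O(f)}$ is not dominated by the $p$-variation norm of the distribution function for any $p\ge2$.

## 4. The choice of norm

Every invariant class of finite width satisfies $\|\nu\|_{\mathscr F}\le w(\mathscr F)\|\nu\|_*$. The next theorem gives the cost of using $\|\cdot\|_*$ in place of all these norms. By the quantile transformation, its upper bound also holds for sampling from any law on $[0,1]$.

**THEOREM 4.1.** *There are absolute constants $0<c<C<\infty$ such that for all $n\ge2$,*
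$$c(\log n)^{1/4}\le E\|\nu_n\|_*\le C(\log n)^{1/4},\qquad\operatorname{Var}\|\nu_n\|_*\le C.$$

The following moment bounds will be used here and in Section 5. Suppose $|u|\le1$, $\int|u|\le\delta$ and $\delta\ge1/n$. Expanding the fourth power, and then using Hölder's inequality, gives
$$E\nu_n(u)^4\lesssim\delta^2,\qquad\text{and}\qquad E|\nu_n(u)|\gtrsim\delta^{1/2}\ \text{ if }\operatorname{Var}u(U_1)\ge\delta/12.\tag{4.1}$$

PROOF. A piecewise linear homeomorphism takes the order statistics to the points $i/(n+1)$ and preserves $\|\cdot\|_*$. So $\|\nu_n\|_*$ is a seminorm of an affine function of the spacings, and is measurable. By Proposition 1.1(a), changing one observation changes it by $\lesssim n^{-1/2}$. The Efron–Stein inequality [Steele (1986)] gives the variance bound. Define $J$ by $2^{J-1}<n\le2^J$.

*Lower bound.* For signs $s_I$, let
$$f_s:=\sum_{j<J}\sum_{I\in\mathscr D_j}s_I2^{-j/2}\Lambda_I.$$
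Here $b_j=1$ for $j<J$, so $w(f_s)\lesssim J^{3/4}$ by Theorem 2.1. By (4.1),
$$S_n:=\max_s\nu_n(f_s)=\sum_{j<J}\sum_{I\in\mathscr D_j}2^{-j/2}|\nu_n(\Lambda_I)|\quad\text{satisfies}\quad ES_n\gtrsim J.\tag{4.2}$$
Thus $E\|\nu_n\|_*\gtrsim J^{1/4}$.

*Upper bound.* Let $w(f)\le1$. By Proposition 1.1(a), the extension of $f$ by 0 has supremum norm and 2-variation $\lesssim1$. So for any partition of $\mathbb R$ into intervals $I$ of equal length,
$$\sum_I\operatorname{osc}(f,3I)^2\lesssim1,\tag{4.3}$$
where $3I$ is the concentric interval three times as long. It follows that $\|f(\cdot-z)-f\|_2\lesssim|z|^{1/2}$. Since $\int\psi=0$,
$$\|\Delta_jf\|_2\lesssim2^{-j/2}.\tag{4.4}$$
Write
$$f=\chi*f+(f-\chi_J*f)+\sum_{j<J}\Delta_jf.$$
We bound $\nu_n$ on each part by a random variable not depending on $f$.

The first part has bounded derivative, so it contributes $\lesssim\|\alpha_n\|_\infty$, which has bounded mean.

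The second part equals $\int\chi_J(z)(f-f(\cdot-z))\,dz$. Given $z$, use (4.3) with intervals of length $\max(|z|,1/n)$. This gives
$$|\nu_n(f-f(\cdot-z))|\lesssim\Big(n\sum_I\big(P_n(I)+\lambda(I\cap[0,1])\big)^2\Big)^{1/2}.$$
The mean of the right side is $\lesssim(1+n|z|)^{1/2}$, whose integral against $|\chi_J|$ is bounded.

For the third part, let $m$ be the least power of 2 with $m\ge J^{1/2}/\varepsilon$. We have $\nu_n(\Delta_jf)=\int(\Delta_jf)(\varphi_j*\nu_n)$. For an interval $I=[im2^{-j},(i+1)m2^{-j}]$ put
$$Z_{j,I}:=\|\varphi_j*\nu_n\|_{L^2(I)}.$$
Then $EZ_{j,I}^2\le|I|\,\|\varphi_j\|_2^2\lesssim m$. Also $Z_{j,I}$ is the supremum of $\nu_n(\varphi_j*g)$ over the unit ball of $L^2(I)$. The functions $\varphi_j*g$ have variances $\lesssim1$ and supremum norms $\lesssim2^{j/2}\le n^{1/2}$.

We use Talagrand's inequality in the form of Bousquet (2002). Let $Z$ be a countable supremum of sums of centered i.i.d. terms, where the terms are bounded by $b$ and the sums have variances at most $\sigma^2$. Then
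$$\Pr\{Z>EZ+(2x(\sigma^2+2bEZ))^{1/2}+bx/3\}\le e^{-x}.$$
In our case $b,\sigma\lesssim1$, so $\Pr\{Z_{j,I}>C(m^{1/2}+x)\}\le e^{-x}$. With $A:=2Cm^{1/2}$, it follows that $E(Z_{j,I}-A)_+^2\lesssim\exp(-m^{1/2})$.

The number of intervals $I$ meeting $[-1,2]$ is $\lesssim2^j$. The sum of $EZ_{j,I}^2$ over the other intervals is at most $\int_{|z|\ge1}\varphi_j^2\lesssim1$. Therefore
$$Y_j:=\Big(\sum_I(Z_{j,I}-A)_+^2\Big)^{1/2}\quad\text{satisfies}\quad EY_j^2\lesssim2^j\exp(-m^{1/2})+1.$$
Apply the Cauchy–Schwarz inequality, then Proposition 3.3 with all $m_j=m$, and (4.4):
$$\sum_{j<J}|\nu_n(\Delta_jf)|\le A\sum_{j<J}|\Delta_jf|_{m2^{-j}}+\sum_{j<J}\|\Delta_jf\|_2Y_j\lesssim m^{1/2}+\sum_{j<J}2^{-j/2}Y_j.$$
The mean of the last expression is $\lesssim m^{1/2}+J\exp(-m^{1/2}/2)+1\lesssim J^{1/4}$. □

The loss cannot be avoided by allowing a different constant for each class, or by using a norm that is not invariant.

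**COROLLARY 4.2.** *Let $\|\cdot\|$ be a seminorm on the finite signed measures of total mass 0 on $[0,1]$. Suppose that for each invariant Donsker class $\mathscr F$ there is a finite $C_{\mathscr F}$ with $\|\cdot\|_{\mathscr F}\le C_{\mathscr F}\|\cdot\|$. Then for some $c>0$, $\|\nu_n\|\ge c(\log n)^{1/4}$ with inner probability tending to 1. In particular, there is no largest norm, up to equivalence, among those of invariant Donsker classes.*

PROOF. Let $X$ be the Banach space of series $f=\sum_Ic_I\Lambda_I$ with finite norm
$$\|f\|_X:=\Big(\sum_j\big(2^{j/2}\max_{I\in\mathscr D_j}|c_I|\big)^{4/3}\Big)^{3/4}.$$
Each signed measure is a continuous linear functional on $X$. By Theorem 2.1, each $f\in X$ has a Donsker orbit. So the functionals with $\|\nu\|\le1$ are pointwise bounded on $X$. The uniform boundedness principle gives a $K<\infty$ with $|\nu(f)|\le K\|f\|_X\|\nu\|$.

Since $\|f_s\|_X=J^{3/4}$, we get $\|\nu_n\|\ge K^{-1}J^{-3/4}S_n$. The $f_s$ are uniformly bounded, so $S_n$ has bounded variance by the Efron–Stein inequality. Now use (4.2) and Chebyshev's inequality. □

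We can now complete the example in Section 1. For $\Phi(u)=u^2\log^\gamma(1/u)$ near 0, the numbers $a_j:=2^{j/2}\Phi^{-1}(2^{-j})$ have order $(j+1)^{-\gamma/2}$. So (3.4) holds exactly when $\gamma>3/2$. A fixed small multiple of each function $\sum_{j<J}\sum_{I\in\mathscr D_j}s_Ia_j2^{-j/2}\Lambda_I$ has modulus of continuity at most $\Phi^{-1}$, and so lies in the unit ball of $\Phi$-variation. As in (4.2), the supremum of $\nu_n$ over these functions has bounded variance and mean at least of order $\sum_{j<J}a_j$. This sum diverges for $\gamma\le2$, so the ball is then not Donsker.

## 5. The Wilcoxon remainder

For empirical distribution functions $F_n,G_n$, the remainder in the linearization of $\int F_n\,dG_n$ at $(F,G)$ is
$$R_n(F,G):=\int(F_n-F)\,d(G_n-G).$$
Dudley (1992), Section 4, noted that Young's inequality cannot be applied with both variation exponents above 2. Lyons (1991) showed that the corresponding obstruction for Brownian paths persists in other Banach spaces of paths.

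The quantile transformation defines all these remainders on one probability space. Let $U_i,V_i$, $i\le n$, be independent and uniform. For any distribution functions $F,G$ on $\mathbb R$, let $F_n,G_n$ be the empirical distribution functions of the $F^{-1}(U_i)$ and the $G^{-1}(V_i)$. Let $\nu_n'$ and $\alpha_n'$ be the uniform empirical processes of the $V_i$. Then
$$nR_n(F,G)=\nu_n'(\alpha_n\circ h),\qquad h:=F\circ G^{-1}.\tag{5.1}$$
For each fixed pair $(F,G)$, this has second moment at most $1/4$. The linear terms of the expansion remain $O_p(n^{-1/2})$ when the supremum over all pairs is taken inside the probability. The remainder does not keep its order.

**THEOREM 5.1.** *With this coupling, let $M_n:=\sup_{F,G}n|R_n(F,G)|$. There are absolute constants $0<c<C<\infty$ such that for all sufficiently large $n$,*
$$c(\log n)^{3/4}\le EM_n\le C(\log n)^{3/4},\qquad\operatorname{Var}M_n\le C.$$
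*The lower bound holds even if $G$ is uniform and $F$ is required to be continuous.*

PROOF. By (5.1), changing one $V_i$ changes $M_n$ by at most $2n^{-1/2}\|\alpha_n\|_\infty$. Changing one $U_i$ changes $\alpha_n\circ h$ by $\pm n^{-1/2}$ times the indicator of an interval, and so changes $M_n$ by at most $2n^{-1/2}\|\alpha_n'\|_\infty$. The Efron–Stein inequality gives the variance bound. Again let $2^{J-1}<n\le2^J$.

*Upper bound.* By Proposition 1.1(b), the conditional mean of $M_n$ given the $U_i$ is $\lesssim w(\alpha_n)$. Let $g$ be the linear interpolant of $\alpha_n$ on the grid of mesh $2^{-J}$. Its Schauder coefficients are $c_I=(\nu_n(I')-\nu_n(I''))/2$ for $I\in\mathscr D_j$, $j<J$. Take $p=4$. By (4.1), $Eb_j^4\lesssim1$. So Theorem 2.1 bounds $w(g)$ by a variable with mean $\lesssim J^{3/4}$.

Let $N$ be the largest number of observations $U_i$ in one cell of the grid. The cell counts are binomial with mean at most 1, so $EN\lesssim\log n$. The function $\alpha_n-g$ has total variation at most $4n^{1/2}$ and is bounded by $Nn^{-1/2}$. Factoring as in Corollary 3.5 and truncating, write it as $u\circ h$ with $h\in\mathscr H$, where $u$ has the same bound and has Lipschitz constant at most $4n^{1/2}$. Then
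$$\omega_\infty(u,\delta)\le\min(2Nn^{-1/2},4n^{1/2}\delta).$$
Summing two geometric series, and using $N\le n$, gives $\|u\|_\infty+[u]_\infty\lesssim N^{1/2}$. By Theorem 2.1, $w(\alpha_n-g)\lesssim N^{1/2}$. Hence $EM_n\lesssim J^{3/4}+J^{1/2}$.

*Lower bound.* Now let $J':=\lfloor J/2\rfloor$, and let $g$ be the linear interpolant of $\alpha_n$ on the grid of mesh $2^{-J'}$. It is the conditional mean of $\alpha_n$ given its values on that grid. Let $\mathscr H^\circ$ be a countable set of increasing homeomorphisms of $[0,1]$ that is dense in $\mathscr H$ for the $L^2$ norm. Each of its members has the form $F\circ G^{-1}$ with $F$ continuous and $G$ uniform. By (5.1) and Jensen's inequality,
$$EM_n\ge E\sup_{h\in\mathscr H^\circ}|\nu_n'(g\circ h)|.$$

By Komlós, Major and Tusnády (1975), there is a Brownian bridge $B$ with $E\|\alpha_n'-B\|_\infty\lesssim n^{-1/2}\log n$. Take the pair $(\alpha_n',B)$ independent of the $U_i$. Every $g\circ h$, $h\in\mathscr H^\circ$, has the same total variation as $g$, whose mean is at most $2^{J'/2}\lesssim n^{1/4}$. Integration by parts shows that replacing $\alpha_n'$ by $B$ changes the last expectation by $o(1)$.

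Write $\int g\circ h\,dB=W(g\circ h)-W(1_{[0,1]})\int g\circ h\,d\lambda$. The second term has supremum with bounded mean. Since $g$ is Lipschitz, the functions $g\circ h$, $h\in\mathscr H^\circ$, are $L^2$-dense in $O(g)$. Theorem 3.1 now gives
$$EM_n\ge Ew(g)-C\ge c\,E[g]_1-C.$$

Let $2\le j\le J'-2$, $\delta:=2^{-j}$ and $0\le y\le1-\delta$. Then $g(y+\delta)-g(y)=\nu_n(u)$, where $u$ is obtained by averaging $1_{(y,y+\delta]}$ over each cell of the grid. We have $0\le u\le1$ and $\int u=\delta$, and $u=1$ on a set of measure at least $\delta/2$. So $\operatorname{Var}u(U_1)\ge\delta/2-\delta^2\ge\delta/4$. Integrating (4.1) over $y$ gives $E\omega_1(g,2^{-j})\gtrsim2^{-j/2}$. By convexity of the $\ell^{4/3}$ norm, $E[g]_1\gtrsim(J'-3)^{3/4}$, which completes the proof. □
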